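# Lifted cover facets and convex hull results for a multi-item production planning model with setup times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single-period production planning model PI of Miller, Nemhauser, and Savelsbergh. For arbitrary data we extend their lifted cover inequalities. Under stated conditions on a cover and its lifting function, we list every facet to which the cover inequality lifts. When setup time plus demand is the same for all items, we give an explicit linear relaxation that is exact up to one setup time of capacity. For constant setup times and demands, where a complete description was left open, we determine precisely when this relaxation is the convex hull. This is so, for example, for unit setup times and integer data. We do not describe the remaining instances completely. We show that some of them, with $P$ items, have exponentially many inequivalent facets and need coefficients of size $P^{\Omega(P)}$.

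**Key words.** mixed integer programming – production planning – setup times – lifting – convex hull

## 1. Introduction

Cutting planes for capacitated lot-sizing are usually derived from small submodels whose polyhedra can be analyzed. When several items compete for one machine, a useful submodel must retain both the shared capacity and the individual demands. Miller, Nemhauser, and Savelsbergh [2003a], cited below as MNS, proposed the following single-period model, called PI:

$$\min\ \sum_{i=1}^P (p^ix^i+q^iy^i+h^is^i) \tag{1}$$

subject to

$$x^i+s^i\ge d^i,\quad i\in\mathcal P, \tag{2}$$

$$\sum_{i=1}^P (x^i+t^iy^i)\le c, \tag{3}$$

$$x^i\le (c-t^i)y^i,\quad i\in\mathcal P, \tag{4}$$

$$x^i,s^i\ge0,\quad y^i\in\{0,1\},\quad i\in\mathcal P. \tag{5}$$

Here $\mathcal P=\{1,\dots,P\}$, and $x^i$, $y^i$, $s^i$ are the production, setup, and incoming inventory of item $i$. Demands satisfy $d^i>0$ and setup times satisfy $0\le t^i<c$. We write $X$, or $X(c)$, for the feasible set. We put $a^i=t^i+d^i$, and $v(S)=\sum_{i\in S}v^i$ for any vector $v$.

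MNS derived cover and reverse cover inequalities for $X$, with sufficient conditions for them to induce facets. Their facet result for lifted covers (Proposition 23) requires $a^i$ to equal a partial sum of the cover whenever $s^i$ is lifted. For constant $t^i$ and $d^i$, Miller, Nemhauser, and Savelsbergh [2003b] proved that these families solve PI by linear programming if all $q^i$ and $h^i$ are positive. MNS left a complete description of $\operatorname{conv}(X)$ in this constant case open. Later work includes two-period relaxations (Akartunalı et al. [2016], Doostmohammadi and Akartunalı [2018]).

The face on which (2) is tight for all items is a single-node flow set with variable lower and upper bounds. For constant bounds, linear descriptions of such sets are known without lower bounds (Padberg, Van Roy, and Wolsey [1985]; see also Wolsey and Yaman [2021]), without effective upper bounds (Constantino [1998]), and with general integer variables (Agra and Constantino [2006]). For binary variables and both bounds, Grobben, Moura, and Yaman [2025] give a compact extended formulation.

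Our convex hull results involve the largest amount by which a single setup can overrun a partly used capacity:

$$\rho=\max\big\{(a(U)+t(W)+t^j-c)^+ : U,W,\{j\}\subseteq\mathcal P\text{ disjoint},\ a(U)+t(W)<c\big\}. \tag{6}$$

Clearly $0\le\rho\le\max_i t^i$. We prove three results.

1. For arbitrary data, we lift a cover whose setups fit in the capacity and which has two large items, with no partial sum condition. If the lifting bound is attained at two specified points for each lifted item, we obtain all lifted facets (Proposition 3).
2. If $a^i$ is constant, an explicit polyhedron $Q$ satisfies $\operatorname{conv}(X(c))\subseteq Q\subseteq\operatorname{conv}(X(c+\rho))$. If $t^i$ and $d^i$ are both constant, then $Q=\operatorname{conv}(X)$ if and only if $\rho=0$ (Proposition 6).
3. For a family of constant instances with $\rho>0$, no description can use a bounded number of distinct coefficients per inequality (Proposition 8).

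Section 2 introduces notation and a family of relaxations. Section 3 presents the new inequalities, and Section 4 studies the convex hull. Two lemmas are proved in the appendices.

## 2. Basic polyhedral results

### 2.1. Trivial inequalities and profiles

Put $z^i=x^i+t^iy^i$ and $\sigma^i=s^i-d^i(1-y^i)$. Then $X$ consists of the points with

$$y^i\in\{0,1\},\qquad t^iy^i\le z^i\le cy^i,\qquad \sigma^i\ge(a^iy^i-z^i)^+,\qquad z(\mathcal P)\le c .$$

Item $i$ is *on* if $y^i=1$ and *off* if $y^i=0$. The polyhedron $\operatorname{conv}(X)$ is full-dimensional, and its extreme rays are the unit vectors of the $s^i$ (MNS, Propositions 1 and 6). We call (2)–(4), $x^i\ge0$, $y^i\le1$, and $\sigma^i\ge0$ the *trivial inequalities*. They imply $y^i\ge0$ and $s^i\ge0$.

Every linear inequality can be written as $\sum_iF^i\le\delta$, where $F^i=\alpha^iz^i-\gamma^iy^i-\eta^i\sigma^i$. Validity forces $\eta^i\ge0$. The *profile* of item $i$ is the concave function

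$$f^i(u)=\alpha^iu-\gamma^i-\eta^i(a^i-u)^+,\qquad u\ge0 .$$

It is the largest value of $F^i$ when $i$ is on and $z^i=u$. Its slope is $\beta^i=\alpha^i+\eta^i$ to the left of $a^i$ and $\alpha^i$ to the right. We write $b^i=f^i(a^i)$. Substitution gives the identity

$$F^i=f^i(t^i)\,y^i+\beta^ix^i-\eta^i(x^i+s^i-d^i). \tag{7}$$

### 2.2. A family of relaxations

For $N\subseteq\mathcal P$, let $X_N$ be the set of points with $z(\mathcal P)\le c$ and

- $y^i\in\{0,1\}$, $\ 0\le z^i\le cy^i$, $\ \sigma^i\ge(a^iy^i-z^i)^+$ for $i\in N$;
- $0\le y^i\le1$, $\ x^i\ge0$, $\ s^i\ge(d^i-x^i)^+$ for $i\notin N$.

Then $X\subseteq X_N$, and $\operatorname{conv}(X_N)$ is a polyhedron with the same extreme rays as $\operatorname{conv}(X)$. A point of $X$ or $X_N$ is *lean* if every $s^i$ is as small as possible given $x$ and $y$.

**Proposition 1.** *For arbitrary data, $\bigcap_N\operatorname{conv}(X_N)\subseteq\operatorname{conv}(X(c+\rho))$.*

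*Proof.* Let $\sum_iF^i\le\delta$ be valid for $X(c+\rho)$. We show that it is valid for $X_N$ with $N=\{i:f^i(0)<0\}$. Let $g^i=f^i$, except that $g^i(0)=0$ for $i\in N$, and $g^i(u)=uf^i(t^i)/t^i$ for $i\notin N$ and $u<t^i$.

On $X_N$ we have $F^i\le g^i(z^i)$. This is immediate for $i\in N$. For $i\notin N$, (7) gives

$$F^i\le f^i(t^i)y^i+\beta^i\min\{x^i,d^i\}+\alpha^i(x^i-d^i)^+ .$$

Since $f^i(t^i)\ge\beta^it^i$ and $\beta^i\ge\alpha^i$, the right side is largest, for given $z^i$, when $y^i$ is as large as possible. It then equals $g^i(z^i)$.

Each $g^i$ is convex on each of $[0,t^i]$, $[t^i,a^i]$, and $[a^i,\infty)$. Hence $\sum_ig^i(z^i)$ is maximized over $\{z\ge0:z(\mathcal P)\le c\}$ at a point with $z^i\in\{0,t^i,a^i\}$ for all items except possibly one, say $j$.

Unless $0<z^j<t^j$, this maximum is the value of $\sum_iF^i$ at a point of $X(c)$. Otherwise, by convexity, $z^j$ can be replaced by $0$ or by $t^j$ without lowering the value. By (6) this gives a point of $X(c+\rho)$. In both cases the maximum is at most $\delta$. ∎

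## 3. New valid inequalities for PI

### 3.1. Lifted cover inequalities

We allow an item to contribute only its setup time to a cover. For disjoint $S,W\subseteq\mathcal P$, let $C=S\cup W$. Put $\ell^i=a^i$ for $i\in S$, $\ell^i=t^i$ for $i\in W$, and $\lambda=\ell(C)-c$. An item of $C$ is *large* if $\ell^i>\lambda$.

**Definition 1.** The pair $(S,W)$ is a *proper cover* if $\lambda>0$, $t(C)<c$, $S$ has at least two large items, and $W$ has none.

The condition $t(C)<c$ is equivalent to $\lambda<d(S)$. Define

$$\Delta=\sigma(S)+\sum_{i\in C}\min\{\ell^i,\lambda\}(1-y^i)-\lambda .$$

For $W=\emptyset$, $\Delta\ge0$ is the basic cover inequality of MNS.

Order the large items so that $a^{[1]}\ge\dots\ge a^{[r]}$. Put $A_0=0$, $A_j=a^{[1]}+\dots+a^{[j]}$, $B_j=A_j-\lambda$, and

$$\phi(u)=\min_{1\le j\le r}\{(j-1)\lambda+(u-B_j)^+\},\qquad u\ge0 .$$

Thus $\phi=(j-1)\lambda$ on $[A_{j-1},B_j]$, and $\phi$ has slope 1 elsewhere. This function and its superadditivity are known from Gu, Nemhauser, and Savelsbergh [1999] and Marchand and Wolsey [1999]. Lifting the variables of one item together by a superadditive function also follows Gu et al.; see Atamtürk [2004] for a general treatment.

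**Lemma 2.** *The function $\phi$ is superadditive. For $u\ge0$, every point of $X$ with $z(C)\le c-u$ satisfies $\Delta\ge\phi(u)$.*

*Proof.* See Appendix A.

Call $u\in[0,c]$ *attained* if some point of $X$ has $z(C)\le c-u$ and $\Delta=\phi(u)$. Switch off $[1],\dots,[j]$ and set $z^i=\ell^i$ on the rest of $C$. This attains all of $[A_{j-1},B_j]$. Lowering production from there attains the next interval of slope 1 as far as $B_j+d(S\setminus\{[1],\dots,[j]\})$. Switching off every item attains $c$. In particular, all of $[0,B_r]$ is attained if $d^{[r]}\ge\lambda$, and all of $[0,c]$ is attained if $t(C)=0$.

The *nodes* of an item $i\notin C$ are those of the numbers $t^i,a^i,B_1,\dots,B_r,c$ that lie in $[t^i,c]$. Define the polyhedron

$$\Pi^i=\{(\alpha^i,\gamma^i,\eta^i):\ \eta^i\ge0,\ f^i(u)\le\phi(u)\text{ for every node }u\}.$$

Every inequality that reduces to $\Delta\ge0$ when $(x^i,y^i,s^i)=(0,0,d^i)$ for all $i\notin C$ has the form

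$$\Delta\ge\sum_{i\notin C}F^i . \tag{8}$$

**Proposition 3.** (Lifted Cover Inequalities) *Let $(S,W)$ be a proper cover.*

*(a) If each triple $(\alpha^i,\gamma^i,\eta^i)$ lies in $\Pi^i$, then (8) is valid. It can then induce a facet only if each triple is a vertex of $\Pi^i$.*

*(b) Suppose each triple is a vertex of $\Pi^i$ determined by active constraints taken from $\eta^i\ge0$ and the attained nodes. Then (8) induces a facet of $\operatorname{conv}(X)$.*

*(c) Suppose $t^i$ and $\min\{a^i,c\}$ are attained for every $i\notin C$. Then (8) is valid if and only if each triple lies in $\Pi^i$, and it induces a facet if and only if each triple is a vertex of $\Pi^i$.*

*Proof.* (a) Between consecutive nodes, $f^i$ is affine and $\phi$ is concave. So $f^i\le\phi$ on $[t^i,c]$, and Lemma 2 gives

$$\sum_{i\notin C}F^i\le\sum_{i\notin C}\phi(z^i)\le\phi(z(\mathcal P\setminus C))\le\Delta .$$

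If some triple is not a vertex, (8) is the average of two valid inequalities that are not multiples of it.

(b) Suppose $\sum_i\tilde F^i=\tilde\delta$ holds on the face induced by (8). First keep every item outside $C$ off, with $\sigma^i=0$.

For $i\in W$, the variable $s^i$ does not appear in (8), so $\tilde\eta^i=0$. Switch off one large item and set $z^i=\ell^i$ on the rest of $C$. This lean point is on the face and has idle capacity, which can be given to any on item without leaving the face. As $r\ge2$, we get $\tilde\alpha^i=0$ for all $i\in C$.

Next let all of $C$ be on, with $z^i=t^i$ on $W$, $z^i=a^i-\sigma^i$ on $S$, $\sigma(S)=\lambda$, and $0<\sigma^i<d^i$ on $S$. Such points exist because $0<\lambda<d(S)$, and they lie on the face. So $\tilde\eta^i$ has a common value $\kappa$ on $S$.

For each $i\in C$ there is likewise a point on the face where $i$ is the only off item of $C$ and $\sigma(S)=(\lambda-\ell^i)^+$, because $\lambda-\ell^i<d(S\setminus\{i\})$. Comparing it with the previous points gives $-\tilde\gamma^i=\kappa\min\{\ell^i,\lambda\}$. The equation therefore reads $\sum_{i\notin C}\tilde F^i=\kappa\Delta$.

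Now let $i\notin C$, and let $u$ be an active attained node. Take a lean point that attains $u$ with all items outside $C$ off, and switch on $i$ with $z^i=u$. The resulting lean point is on the face, so $\tilde f^i(u)=\kappa\phi(u)$. If $\eta^i=0$, the ray $s^i$ gives $\tilde\eta^i=0$. By hypothesis these equations force $\tilde F^i=\kappa F^i$. So the equation is a multiple of (8) at equality, and the face is a facet.

(c) All nodes are now attained. The points just constructed and the rays show that validity forces membership in $\Pi^i$. The rest follows from (a) and (b). ∎

The vertices of $\Pi^i$ are easy to list. Those with $\eta^i=0$ are the edges of the lower convex hull of the points $(u,\phi(u))$, where $u$ ranges over the nodes. A vertex with $\eta^i>0$ has active nodes on both sides of $a^i$, so

$$\beta^i=\max_{u<a^i}\frac{b^i-\phi(u)}{a^i-u},\qquad \alpha^i=\min_{u>a^i}\frac{\phi(u)-b^i}{u-a^i}.$$

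Moreover, either $b^i=\phi(a^i)$, or $b^i$ is a breakpoint of one of these two piecewise linear functions. Hence there are $O(r)$ vertices.

The lifted cover inequalities of MNS have $W=\emptyset$ and use the three profiles

$$0,\qquad \frac{\lambda}{a^{[2]}}(u-B_1),\qquad \phi(a^i)-(a^i-u)^+ .$$

The first two satisfy (b) under their condition $t^i<B_1$. The third satisfies (b) under their condition $a^i=A_j$ with $j<r$, provided that $\max\{t^i,B_j\}$ is attained. For every other $a^i<c$, it has no active node on one side of $a^i$ and is not a vertex. So for proper covers and $a^i<c$, their partial sum condition is necessary for their coefficients. The vertices of $\Pi^i$ supply the coefficients to use when it fails.

A hypothesis such as $t(C)<c$ is needed, although MNS do not state one. For two items with $t^i=3$, $d^i=1$, and $c=5$, we have $\Delta=\sigma^1+\sigma^2+3(1-y^1-y^2)$. All three terms are nonnegative on $X$, so $\Delta\ge0$ is not a facet.

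*Example 1.* Let $c=16$, $t=(2,2,1,3)$, and $d=(5,4,5,8)$. This is the example of MNS with $d^4$ changed from 10 to 8. Take $S=\{1,2,3\}$ and $W=\emptyset$, so that $\lambda=3$. Item 4 has nodes $3,4,10,11,16$, all attained, with $\phi$-values $0,0,3,4,6$. There are exactly three lifted facets. Two have the profiles $0$ and $(u-4)/2$. The third is

$$s^1+s^2+s^3+\tfrac35s^4\ge\tfrac{64}5-2y^1-y^2-2y^3-4y^4+\tfrac25x^4 .$$

The inequality that MNS obtain by lifting $s^4$ is the sum of this facet and $\frac25$ times $x^4+s^4\ge8$.

### 3.2. Reverse cover inequalities with pieces

We now separate the two uses of capacity by an item.

**Definition 2.** The *setup piece* of item $i$ has length $t^i$ and deficit $t^i(1-y^i)$. Its *demand piece* has length $d^i$ and deficit $s^i$. For a set $J$ of pieces, $\ell(J)$ is the total length, $e(J)$ is the total deficit, and $w(J)=\ell(J)-e(J)$ is the *content*.

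At a lean point of $X$, the two contents of item $i$ are $t^iy^i$ and $\min\{x^i,d^i\}$. They are nonnegative and sum to at most $z^i$.

**Proposition 4.** (Reverse Cover Inequalities with Pieces) *Let $T\subseteq\mathcal P$, and let $J$ be a set of pieces of items outside $T$, with $\mu=c-\ell(J)>0$. Then*

$$e(J)\ge z(T)-\mu\,y(T) \tag{9}$$

*is valid for $X$.*

*Proof.* It suffices to consider lean points. If $y(T)=0$, the right side is zero. Otherwise $w(J)+z(T)\le z(\mathcal P)\le c$ gives $e(J)\ge z(T)-\mu\ge z(T)-\mu y(T)$. ∎

The first family of reverse cover inequalities of MNS is the case in which $J$ contains both pieces of an item or neither.

### 3.3. Two-level cover inequalities

**Proposition 5.** (Two-Level Cover Inequalities) *Suppose $a^i=a$ for all $i$. Let $S,T_1,T_2$ be disjoint sets of items, and let $J_1,J_2$ be disjoint sets of pieces of the other items. Suppose $c-\ell(J_1)=ka+\mu$, where $k$ is a positive integer and $\ell(J_2)<\mu<a$. Put*

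$$\omega=\frac{a-\mu}{a-\ell(J_2)},\qquad \gamma_1=(k+1)(1-\omega)a,\qquad \gamma_2=\omega(\mu-\ell(J_2)).$$

*Then*

$$\sigma(S)+e(J_1)+\omega e(J_2)\ \ge\ \omega a\,(y(S)-k)+z(T_1)-\gamma_1y(T_1)+\omega z(T_2)-\gamma_2y(T_2) \tag{10}$$

*is valid for $X$.*

*Proof.* We have $0<\omega<1$ and $\gamma_1,\gamma_2>0$. Write (10) as $H\le H_0$, where

$$H=\omega ay(S)-\sigma(S)+w(J_1)+\omega w(J_2)+z(T_1)-\gamma_1y(T_1)+\omega z(T_2)-\gamma_2y(T_2).$$

The definition of $\omega$ gives

$$H_0=k\omega a+\ell(J_1)+\omega\ell(J_2)=c-\gamma_1=\omega c+(1-\omega)\ell(J_1)-\gamma_2 . \tag{11}$$

Consider a lean point. From $\sigma^i\ge ay^i-z^i$ we obtain

$$H\le z(\mathcal P)-(1-\omega)a\,y(S)-\gamma_1y(T_1).$$

This settles the cases $y(T_1)\ge1$ and $y(S)\ge k+1$. If $y(T_1)=0$, then $\sigma^i\ge\omega(ay^i-z^i)$ gives

$$H\le\omega z(\mathcal P)+(1-\omega)\ell(J_1)-\gamma_2y(T_2).$$

This settles the case $y(T_2)\ge1$. In the remaining case, the left side of (10) is nonnegative and the right side is nonpositive. ∎

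For $J_1=J_2=T_1=\emptyset$ and $|S|>k$, (10) is the lifted cover inequality of MNS. For $J_2=T_1=T_2=\emptyset$, it is a mixed integer rounding inequality. It then treats the pieces as bounded continuous variables are treated in the residual capacity inequalities of Magnanti, Mirchandani, and Vachani [1993].

*Remark 1.* Suppose a lean point of $X$ with $z(\mathcal P)<c$ satisfies (9) or (10) at equality. The cases of the proofs that use (3) cannot apply. So all items of $T$, or of $T_1\cup T_2$, are off, and the left side of the inequality is zero.

*Example 2.* Let $P=4$, $t^i=1$, $d^i=4$, and $c=8$. Take $S=\{1,2\}$, $T_2=\{4\}$, $T_1=J_1=\emptyset$, and let $J_2$ consist of the setup piece of item 3. Then $k=1$, $\mu=3$, $\omega=\frac12$, and (10) becomes

$$2s^1+2s^2+3y^1+3y^2-y^3-x^4+y^4\ge10 .$$

It is tight at the lean points with $z$ equal to $(5,0,1,0)$, $(6,0,1,0)$, $(5,0,2,0)$, $(0,5,1,0)$, $(0,6,1,0)$, $(5,3,0,0)$, $(3,5,0,0)$, $(5,0,1,2)$, $(5,0,0,3)$, and $(0,0,0,8)$. Together with the rays $s^3$ and $s^4$, these points determine its hyperplane, so it induces a facet. It belongs to none of the families of MNS, because $y^3$ appears without $x^3$ or $s^3$.

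## 4. The convex hull when setup time plus demand is constant

### 4.1. A linear description

Suppose $a^i=a$ for all $i$. Let $Q$ be the polyhedron defined by the trivial inequalities and all inequalities (9) and (10).

**Proposition 6.** (Convex Hull) *Suppose $t^i+d^i=a$ for all $i$.*

*(a) We have $\operatorname{conv}(X(c))\subseteq Q\subseteq\operatorname{conv}(X(c+\rho))$. In particular, $Q=\operatorname{conv}(X)$ if $\rho=0$.*

*(b) If also $t^i=t$ for all $i$, then $Q=\operatorname{conv}(X)$ if and only if $\rho=0$.*

*(c) For any value of $\rho$, if $q\ge0$ and $h\ge0$, then (1) has the same minimum over $Q$ as over $X$.*

Two cases with $\rho=0$ follow directly from (6):

- every $t^i$ is $0$ or $\tau$, and $a$ and $c$ are multiples of $\tau$;
- $t^i=t$ and $d^i=d$ for all $i$, and $Pt+\lfloor c/a\rfloor d\le c$.

The first includes unit setup times with integer data. The proof rests on the following lemma.

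**Lemma 7.** *If $a^i=a$ for all $i$, then $Q\subseteq\operatorname{conv}(X_N)$ for every $N\subseteq\mathcal P$.*

*Proof.* See Appendix B.

*Proof of Proposition 6.* (a) The first inclusion follows from Propositions 4 and 5. The second follows from Lemma 7 and Proposition 1.

(b) Suppose $\rho>0$, and write $d=a-t$. Choose disjoint $U,W,\{j\}$ with $0<c-a(U)-t(W)<t$, and put $D=U\cup W\cup\{j\}$. Since $t<c$, we have $|D|\ge2$.

For $l\in D$, let $\xi_l$ be the lean point whose on items are $D\setminus\{l\}$, with $x^i=dy^i$ on $U$ and $x^i=0$ elsewhere. Each $\xi_l$ lies in $X$ and has idle capacity. Let $\xi$ be their average. Obtain $\xi'$ from $\xi$ by raising $y^j$ slightly, with $x$ and $s$ fixed.

Consider the face of $\operatorname{conv}(X)$ on which $\sigma^i=0$ and $x^i+s^i=d$ for all $i\in U$. No point of $X$ in this face has all of $D$ on, so the face satisfies $y(D)\le|D|-1$. The point $\xi'$ satisfies the equations of the face and violates this inequality. Hence $\xi'\notin\operatorname{conv}(X)$.

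To see that $\xi'\in Q$, it suffices to check the inequalities that are tight at $\xi$. These are tight at every $\xi_l$. They do not include (3) or $y^j\le1$, and raising $y^j$ preserves the other trivial inequalities.

For a tight inequality (9) or (10), apply Remark 1. At $\xi_l$ with $l\ne j$, item $j$ is on and $\sigma^j=d>0$. So $j$ lies in none of the sets $S,T,T_1,T_2$. At $\xi_j$, the setup piece of $j$ has deficit $t>0$, so it lies in none of $J,J_1,J_2$. Thus $y^j$ does not appear in the inequality, and $\xi'\in Q$.

(c) Up to a constant, the negative of (1) is $\sum_iF^i$ with $\eta^i=h^i\ge0$ and $f^i(t^i)=-q^i\le0$. If $\beta^i<0$, then $F^i\le0$ on $Q$ by (7). By Lemma 7, the maximum of $\sum_iF^i$ over $Q$ is therefore at most the maximum of $\sum_{i:\beta^i\ge0}F^i$ over $X_{\mathcal P}$.

Take a lean maximizer of the latter sum, and switch off all items with $\beta^i<0$ or $z^i<t^i$. Nothing is lost, since $f^i(u)\le f^i(t^i)\le0$ when $\beta^i\ge0$ and $u<t^i$. The resulting lean point lies in $X$, and the two sums agree there. ∎

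### 4.2. Facets with many distinct coefficients

For constant $t^i$ and $d^i$, an item has one of twelve roles in (10): it lies in $S$, $T_1$, or $T_2$, or each of its pieces lies in $J_1$, $J_2$, or neither. The coefficients depend only on the number of items in each role, and the same holds for (9). So there are polynomially many inequalities up to permutations of the items. For each of them, a most violated permutation is found by solving an assignment problem. Hence $Q$ can be separated in polynomial time.

We now show that no description of this kind covers all constant instances.

**Proposition 8.** *For an integer $n\ge5$, let $P=3n$, $t^i=t=n+1$, $d^i=d=n+2$, and $c=n(2n+3)$.*

*(a) Some facet of $\operatorname{conv}(X)$ has at least $\lfloor2P/9\rfloor$ distinct coefficient triples, and every inequality with integer coefficients that induces it has a coefficient of absolute value at least $\frac12(\lfloor2P/9\rfloor-1)!$.*

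*(b) There are at least $2^{\lfloor(n-3)/2\rfloor}/P$ facets, no two of which differ by a permutation of the items.*

*Proof.* Split $\mathcal P$ into $U$ and $V$ with $|U|=n$ and $|V|=2n$. Consider the face on which (2) is tight for all items and $\sigma^i=0$ on $U$. There $x^i=dy^i$ on $U$. Since $t+d=2t+1$, constraint (3) reads

$$t\,(2y(U)+y(V))+y(U)+x(V)\le2nt+n .$$

As $n<t$, this face satisfies $2y(U)+y(V)\le2n$. Let $G$ be the subface where equality holds.

A point of $X$ in $G$ is given by three choices: a set $R\subseteq V$ of on items with $|R|$ even, any $n-|R|/2$ on items in $U$, and values $x^i\ge0$ on $R$ with $x(R)\le|R|/2$. The bound $x^i\le d$ is automatic.

Partition $V$ into $V_0,\dots,V_K$, with $K\ge2$ and sizes $n_0=3$ and $n_k\ge3$. Define $u_0=v_0=0$, $u_1=1$, and

$$v_k=u_k+\sum_{l<k}n_l(u_k-v_l),\qquad u_{k+1}=v_k\qquad(k\ge1).$$

Then $v_1=u_2=4$, and

$$v_{k+1}-v_k=(1+n_0+\dots+n_{k-1})(u_{k+1}-u_k)\qquad(1\le k<K). \tag{12}$$

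So both sequences are strictly increasing. Write $u^i=u_k$ and $v^i=v_k$ for $i\in V_k$. We claim that

$$\sum_{i\in V}(2u^ix^i-v^iy^i)\le0 \tag{13}$$

holds on $G$. This is clear if $R\subseteq V_0$. Otherwise let $V_k$ be the last class that meets $R$. The left side of (13) is at most

$$\sum_{i\in R}(u_k-v^i)\le u_k-v_k+\sum_{l<k}n_l(u_k-v_l)=0 .$$

Inequality (13) is strict when $R$ is a pair in $V_1$ and $x(R)=0$, so it induces a proper face $G'$ of $G$. Choose a facet $\sum_iF^i\le\delta$ of $\operatorname{conv}(X)$ that contains $G'$ but not $G$. We now compute its coefficients on $G$.

The face $G'$ contains all points of $G$ with $R\subseteq V_0$. These show that $b^i$ has a common value $b$ on $U$ and that $\delta=nb$. Put $\bar v^i=b/2-f^i(t)$ for $i\in V$. By (7), on $G$ the facet inequality reads

$$\sum_{i\in V}(\beta^ix^i-\bar v^iy^i)\le0 .$$

The three pairs in $V_0$ give $\bar v^i=0$ on $V_0$, and then $\beta^i=0$ on $V_0$. For $j\in V_1$, the point with $R=V_0\cup\{j\}$ and $x^j=2$ lies in $G'$, so $2\beta^j=\bar v^j$.

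For $j\in V_k$ with $k\ge2$, the face $G'$ contains the points with

$$R=V_0\cup\dots\cup V_{k-2}\cup R'\cup\{j\},\qquad x^j=|R|/2,$$

where $R'\subseteq V_{k-1}$ is any set that makes $|R|$ even. Thus $\beta^j|R|/2=\bar v(R)$ for all such $R$.

The size of $R'$ can be both 0 and 2, or both 1 and 3. Comparing sets of the same size 1 or 2 shows that $\bar v$ is constant on $V_{k-1}$. Comparing the two sizes shows that $\beta^j$ is twice this constant. The equation then determines $\bar v^j$. Writing $4\kappa$ for the value of $\bar v$ on $V_1$, we obtain by induction

$$\beta^i=2\kappa u^i,\qquad \bar v^i=\kappa v^i\qquad(i\in V).$$

The facet inequality is valid on $G$ and not tight on all of it, so $\kappa>0$.

(a) Take $K+1=\lfloor2n/3\rfloor=\lfloor2P/9\rfloor$. The $\beta^i$ take $K+1$ distinct values on $V$. By (12),

$$u_K\ge3\prod_{k=1}^{K-2}(3k+1)\ge K!\,.$$

The coefficients of $x^i$ and $s^i$ are $\alpha^i$ and $-\eta^i$. If all coefficients are integers, then $2\kappa\ge1$, so $\alpha^i+\eta^i\ge K!$ on $V_K$.

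(b) On $V_k$ we have $b^i=b/2+\kappa(2du_k-v_k)$. This is strictly increasing in $k$, by $v_1=4$, (12), and $2n+1<2d$. So the sequence $n_0,\dots,n_K$ can be read from the multiset $\{b^i:i\in\mathcal P\}$ after deleting $n$ copies of $b$. There are at most $P$ candidates for $b$. Hence a facet, up to permutation, arises from at most $P$ sequences.

Finally, there are at least $2^{\lfloor(n-3)/2\rfloor}$ sequences. Choose each of the $\lfloor(n-3)/2\rfloor$ sizes after $n_0$ from $\{3,4\}$, and put the remaining items, of which there are at least three, in a last class. ∎

The growth $P^{\Omega(P)}$ in (a) has the largest possible order in the exponent. For integer data bounded by a polynomial in $P$, the extreme points are integral (MNS, Proposition 4). Cramer's rule then gives integer facet coefficients of size $P^{O(P)}$.

## 5. Conclusions and future directions

Treating setup time and demand as separate pieces yields a description of $\operatorname{conv}(X)$ when $t^i+d^i$ is constant and $\rho=0$. When $t^i+d^i$ is constant and $\rho>0$, the same system is exact up to one setup time of capacity.

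A complete description for constant instances with $\rho>0$ remains open. It must contain the facets of Proposition 8. It must also account for the knapsack polytopes with two weights studied by Weismantel [1996], which occur as faces. Our construction lets $t/d$ vary with $P$, so it is natural to ask whether the number of distinct coefficients in a facet is bounded for each fixed rational $t/d$. The first case to consider is that in which $t$ divides $d$ but not $c$. We have not tested the new inequalities computationally.

## Appendix A: Proof of Lemma 2

For superadditivity we must show that $\phi(u)+\phi(v)\le(j-1)\lambda+(u+v-B_j)^+$ for each $j$. Since $\phi$ is nondecreasing and 1-Lipschitz, it suffices to treat $u+v=B_j$. Choose $m\le j$ with $A_{m-1}\le u<A_m$.

If $u\le B_m$, then $v\le A_j-A_{m-1}-\lambda\le B_{j-m+1}$. So $\phi(u)+\phi(v)\le(m-1)\lambda+(j-m)\lambda=(j-1)\lambda$.

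Otherwise $u=B_m+\varepsilon$ with $0<\varepsilon<\lambda$ and $m<j$. Then $v=A_j-A_m-\varepsilon\le B_{j-m}+\lambda-\varepsilon$. So $\phi(u)\le(m-1)\lambda+\varepsilon$ and $\phi(v)\le(j-m)\lambda-\varepsilon$, which gives the same bound.

For the second statement, suppose exactly $j$ large items are off. Let $E\ge0$ be $\sigma(S)$ plus the sum of $\ell^i$ over the other off items of $C$. Then $\Delta=(j-1)\lambda+E$. Since $z^i\ge a^iy^i-\sigma^i$ on $S$ and $z^i\ge t^iy^i$ on $W$,

$$c-u\ge z(C)\ge c+\lambda-A_j-E .$$

For $j\ge1$ this gives $\Delta\ge(j-1)\lambda+(u-B_j)^+\ge\phi(u)$. For $j=0$ it gives $\Delta\ge u\ge\phi(u)$. ∎

## Appendix B: Proof of Lemma 7

We use the method of Lovász [1979], which is to show that all optimal solutions for an objective satisfy one listed inequality at equality.

Let $\sum_iF^i\le\delta$ induce a facet $\Phi$ of $\operatorname{conv}(X_N)$. We must show that this inequality holds on $Q$. The following inequalities hold on both $X_N$ and $Q$:

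- $z(\mathcal P)\le c$;
- $0\le y^i\le1$ and $x^i+s^i\ge d^i$ for all $i$;
- $z^i\ge0$ and $\sigma^i\ge0$ for $i\in N$;
- $x^i\ge0$ and $s^i\ge0$ for $i\notin N$.

We may therefore assume that none of them is tight on all of $\Phi$.

We will find a nonzero inequality (9) or (10) that is tight on $\Phi$. It is then a multiple of the facet inequality. The multiple is positive, because both are valid for the full-dimensional set $X$.

The facet $\Phi$ is generated by the lean points of $X_N$ in $\Phi$, which we call *tight points*, and by the rays $s^i$ with $\eta^i=0$.

### B.1. An equivalent optimization problem

Let $M=\{i\in N:f^i(0)<0\}$. For $i\in N\setminus M$ we have $f^i(0)=0$, since $f^i(0)>0$ would force $y^i=1$ on $\Phi$.

At a lean point, the two pieces of an item $i\in N$ have total content $ay^i-\sigma^i=\min\{z^i,a\}$. For $i\in N\setminus M$ we merge them into one piece of length $a$. We also give each $i\notin M$ an *overflow piece*, with infinite length and content $x^i+s^i-d^i$.

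For $i\notin M$, the value of $F^i$ at a lean point is now linear in the contents. The slope is $\alpha^i$ for the overflow piece, $\beta^i$ for a demand or merged piece, and $f^i(t^i)/t^i$ for a setup piece. If $i\notin N$ and $t^i=0$, then $f^i(0)=0$, as otherwise $y^i$ would be fixed at 0 or 1 on $\Phi$. We discard such setup pieces.

Index the pieces of the items outside $M$ by $l$, with lengths $\ell_l$ and slopes $\pi_l$. Consider

$$\max\Big\{\sum_l\pi_lw_l+\sum_{i\in M:\,z^i>0}f^i(z^i)\ :\ \sum_lw_l+z(M)\le c,\ \ 0\le w_l\le\ell_l,\ \ z\ge0\Big\}. \tag{14}$$

Since $\beta^i\ge\alpha^i$, every feasible solution of (14) yields a point of $X_N$ of at least the same value. At a tight point, an item of $M$ is on exactly when $z^i>0$. So (14) has optimal value $\delta$, and every tight point gives an optimal solution. Below, an *on item* is an item $i\in M$ with $z^i>0$.

Our assumption on $\Phi$ has four consequences.

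(i) *All $\alpha^i$ and $\pi_l$ are nonnegative.* A setup piece of negative slope would force $y^i=0$ on $\Phi$. If $\alpha^i<0<\eta^i$, then $x^i+s^i=d^i$ on $\Phi$. If $\alpha^i<0=\eta^i$, then $\Phi$ satisfies $z^i=0$ when $i\in N$, and $x^i=0$ when $i\notin N$.

(ii) *If $i\in M$ and $\eta^i>0$, some optimal solution has $z^i>a$, and another has $0<z^i<a$.* Otherwise $x^i+s^i=d^i$ or $\sigma^i=0$ on $\Phi$.

(iii) *Some optimal solution has idle capacity.* Hence all overflow pieces have slope zero, and the pieces of positive slope have total length $L<c$.

(iv) *Let $M_0=\{i\in M:\alpha^i=0\}$ and $M_+=M\setminus M_0$. Then $\eta^i>0$ and $b^i>0$ for $i\in M_0$.* Indeed, $\eta^i=0$ would make $f^i$ a negative constant and force $z^i=0$. So $\eta^i>0$, and by (ii) some optimal solution has $0<z^i<a$. There $0\le f^i(z^i)<b^i$.

Let $m$ be the largest integer with $L+ma<c$, and put $\nu=c-L-ma\in(0,a]$. A *base* is a set $A\subseteq M_0$ that maximizes $b(A)$ subject to $|A|\le m$. Its *base solution* fills the pieces of positive slope, has $z^i=a$ on $A$, and uses no other capacity.

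In an optimal solution with idle capacity, the pieces of positive slope are full, and every on item lies in $M_0$ and has $z^i\ge a$. It follows that its on items form a base and that all base solutions are optimal. Every $i\in M_0$ lies in a base: take an optimal solution with $z^i>a$ and reduce $z^i$ to $a$.

### B.2. Three exchange properties

**Claim 1.** *No optimal solution has a base and at least two further items on.*

Let $A$ be a base. For $0\le u\le c$, let $\delta-D(u)$ be the maximum of $\sum_l\pi_lw_l+\sum_{i\in A}f^i(z^i)$ when only the pieces and the items of $A$ are used, with capacity $c-u$. The function $D$ is nonnegative and convex, and it vanishes near $0$. For $j\in M\setminus A$ and $0<u\le c$, we have $f^j(u)\le D(u)$.

Suppose an optimal solution has on items $A\cup B$, where $B\cap A=\emptyset$ and $|B|\ge2$. With $u=z(B)$ we have $\sum_{j\in B}f^j(z^j)\ge D(u)$. If $D(u)>0$, then $D(v)<vD(u)/u$ for $0<v<u$, and summing over $B$ gives a contradiction.

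If $D(u)=0$, then $f^j(u)\le0$ for $j\in B$. By (iv), $f^j$ is strictly increasing wherever it is nonpositive. So $f^j(z^j)<0$ for all $j\in B$, again a contradiction.

**Claim 2.** *Suppose $i$ and $j$ are on in an optimal solution, with $z^i\ne a$ and $z^j\ne a$. Moving capacity from $i$ to $j$ leads to an optimal solution with the same on items in which $z^i=a$ or $z^j=a$.*

The objective is affine under small moves in both directions, and hence constant. Continue until $z^i$ or $z^j$ reaches $a$, or $z^i$ reaches $0$. The last event would raise the value above $\delta$, because $f^i(0)<0$.

**Claim 3.** *If an optimal solution has $z^j=a$ for some $j\in M_+$, then all of $M_0$ is on.*

Let $i\in M_0$. In a base solution containing $i$, replace $i$ by $j$, with $z^j$ slightly above $a$. Since $\alpha^j>0$, this shows $b^j<b^i$. If $i$ were off in the given solution, replacing $j$ by $i$ would improve it.

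### B.3. The case $|M_0|\le m$

Here $M_0$ is the only base. Let $T=M_+$. Let $J$ consist of the pieces of positive slope and both pieces of each item of $M_0$. Then $\ell(J)<c$. The corresponding inequality (9) is nonzero, since $J=T=\emptyset$ would make every $F^i$ zero. It involves $s^i$ only if $\eta^i>0$, so it suffices to check tight points.

If two items of $M_+$ were on, Claims 2 and 3 would give an optimal solution contradicting Claim 1. If none is on, optimality forces $e(J)=0$. If exactly one is on, its positive slope ensures that no capacity is idle or used at slope zero. Then $w(J)+z(T)=c$. In both cases (9) is tight.

### B.4. The case $|M_0|>m$

Put $\theta=\min_{i\in M_0}b^i/a>0$, $M_1=\{i\in M_0:b^i>\theta a\}$, and $M_2=M_0\setminus M_1$. Every base has $m$ items, and some base meets $M_2$. Hence $k=m-|M_1|\ge1$ and $|M_2|\ge k+1$, and the bases consist of $M_1$ and any $k$ items of $M_2$. Exchanging two items also shows:

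$$\text{if an optimal solution has }z^i=a\text{ for some }i\in M_2,\text{ then all of }M_1\text{ is on.} \tag{15}$$

Let $J_1$ consist of the pieces of slope greater than $\theta$ and both pieces of each item of $M_1$. Let $J_2$ consist of the pieces of slope $\theta$. Put

$$S=M_2\cup\{j\in M_+:\eta^j>0\},$$

$$T_1=\{j\in M_+:\eta^j=0,\ \alpha^j>\theta\},\qquad T_2=\{j\in M_+:\eta^j=0,\ \alpha^j=\theta\}.$$

Then $\mu=c-\ell(J_1)-ka$ equals $\nu$ plus the total length of the pieces with slope in $(0,\theta]$. So $\mu>\ell(J_2)$. If $\mu\ge a$, we could add an item of $M_2$ to a base solution and remove $a-\nu$ units from those pieces, gaining at least $\theta\nu>0$. Hence $\mu<a$.

These sets therefore define an inequality (10). It is nonzero, and it involves $s^i$ only if $\eta^i>0$. By (11), it holds at equality at a lean point in each of the following situations.

- **(E1)** $y(T_1\cup T_2)=0$, $y(S)=k$, $\sigma(S)=0$, and $J_1$ and $J_2$ are full.
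- **(E2)** $y(T_1\cup T_2)=0$, $y(S)=k+1$, $z^i\le a$ on $S$, and $z(S)+w(J_1)=c$.
- **(E3)** $y(T_1)=1$, $y(S\cup T_2)=0$, and $z(T_1)+w(J_1)=c$.
- **(E4)** $y(T_2)=1$, $y(T_1)=0$, $z^i=ay^i$ on $S$, $J_1$ is full, and $z(S\cup T_2)+w(J_1\cup J_2)=c$.

We show that every optimal solution is in one of these situations.

*Suppose first that no item of $M_+$ is on.* If at most $m$ items are on, optimality forces them to form a base, with each $z^i\ge a$ and all pieces of positive slope full. This is (E1).

Otherwise at least $k+1\ge2$ items of $M_2$ are on. By Claim 2 and (15), all of $M_1$ is on. By Claim 1, exactly $k+1$ items of $M_2$ are on. Since $\ell(J_1)+(k+1)a>c$, either a piece of slope greater than $\theta$ is not full, or an on item has $z^i<a$. The slope of such an item is $\beta^i>b^i/a\ge\theta$. So no capacity is idle or used at a slope of at most $\theta$. This is (E2).

*Now suppose that some $j\in M_+$ is on.* By Claims 1 and 3, no optimal solution has an item of $M_+$ at level exactly $a$. If another on item $i$ had $z^i\ne a$, Claim 2 would lead to $z^i=a$ both by raising and by lowering $z^i$, which is impossible. So every other on item has $z^i=a$ and lies in $M_0$.

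Let $n$ be the number of these other items. By (15) and Claim 1, at most $k$ of them lie in $M_2$. Hence $n\le m$, and some item of $M_2$ is off. By (15), $n\ge|M_1|$ implies that all of $M_1$ is on.

Let $\pi>0$ be the slope of $f^j$ at $z^j$. No capacity is idle, the pieces of slope greater than $\pi$ are full, and those of slope less than $\pi$ are empty. In particular,

$$z^j\ge c-L-na=\nu+(m-n)a . \tag{16}$$

So if $z^j<a$, then $n=m$ and the other on items form a base. Moving $a$ units between $j$ and an item of $M_0$ gives

$$f^j(z^j+a)-f^j(z^j)\le\theta a\qquad\text{if an item of }M_2\text{ is on}, \tag{17}$$

$$f^j(z^j)-f^j(z^j-a)\ge b^i\ge\theta a\qquad\text{if }z^j>a\text{ and }i\in M_0\text{ is off}. \tag{18}$$

If $\eta^j>0$, apply (17) and (18) to the two optimal solutions given by (ii). This shows $\alpha^j<\theta<\beta^j$. Five cases remain.

1. *$\eta^j>0$ and $z^j<a$.* The other on items form a base, and $\pi>\theta$. This is (E2).
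2. *$\eta^j>0$ and $z^j>a$.* Here $\pi<\theta$, and (18) gives $z^j<2a$. By (16), $n\ge m-1\ge|M_1|$. So all of $M_1$ is on, and $J_1$ and $J_2$ are full. If $n=m$, then $z^j\le\mu<a$, which is false. Hence $y(S)=k$. This is (E1).
3. *$\eta^j=0$ and $\alpha^j<\theta$.* By (18), $z^j<a$. So the other on items form a base, and $J_1$ and $J_2$ are full. Item $j$ does not appear in (10). This is (E1).
4. *$\eta^j=0$ and $\alpha^j=\theta$.* All of $M_1$ is on, by (16) if $z^j<a$ and by (18) if $z^j>a$. Since $\pi=\theta$, this is (E4).
5. *$\eta^j=0$ and $\alpha^j>\theta$.* By (17), no item of $M_2$ is on. Since $\pi>\theta$, this is (E3).

Thus (10) is tight on $\Phi$. ∎
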